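# Second-Order Constraint Tightening for Linear Reduced Order Model Predictive Control by Defect Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order model predictive control (ROMPC) protects a high-dimensional system by tightening its constraints, and existing tightenings are of first order in the model reduction error. We show that second order suffices if the controller stores the impulse response of that error. We consider linear, discrete-time, output feedback problems with bounded disturbances and stable error dynamics. Let $\delta$ bound the $\mathcal H_\infty$ norm of the reduction error. For strictly feasible problems, $O(\log\log(1/\delta))$ reduced order optimizations per sample give robust constraint satisfaction with a tightening that exceeds the necessary margin for disturbances and initial error by $O(\delta^2)$, plus a term exponentially small in the stored length $\tau$. For a fixed prediction window, the stored response costs $O(\log^2\tau)$ operations per sample. If the horizon is long enough and the cost is approximated accurately enough, the closed-loop cost is also optimal up to terms of second order for the given feedback gains. An explicit family of systems shows that a first order loss cannot be avoided by output feedback controllers with a small continuous memory, or by schemes that keep the reduced order prediction inside the constraints.

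## I. Introduction

Models of heat transfer, fluids and flexible structures often have too many states to be placed inside an optimization problem that is solved in real time. ROMPC therefore plans with a reduced order model (ROM) and keeps a margin from the constraints so that the full order model (FOM) also satisfies them. This margin removes initial conditions from the feasible set, and it raises the cost whenever a constraint is active.

Lorenzetti and Pavone [1, Theorem 1] prove robust constraint satisfaction for a margin that covers the worst disturbance and the worst admissible ROM trajectory. These two quantities differ in an important way. The disturbance is unknown, but the ROM trajectory is chosen by the controller, so its effect on the error can be computed. The difficulty is to use this fact without returning the FOM to the optimizer, because every change of plan changes the error. We show that a few corrected ROM optimizations resolve this dependence up to second order, and we bound the remainder *a priori*.

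*Related Work:* Uniform error bounds for ROMPC are developed in [1]–[5]. Input-dependent bounds are obtained in [6] by predicting a scalar error bounding system together with the ROM. Köhler, Scholz and Zeilinger [7] make such bounds much less conservative through filters and peak-to-peak analysis. Related constructions treat nonlinear systems [8], [9] and order selection [10]. All of these methods enclose the reduction error and tighten the constraints on the ROM prediction accordingly. Kartmann et al. [11] use forward and adjoint FOM evaluations to certify reduced optimal control problems, but their output constraints are penalties with a fixed weight.

Our method also draws on work outside ROMPC. Prediction from a stored response goes back to dynamic matrix control [12], and truncation margins for such models are standard (see, e.g., [13]). Fast online convolution is due to [14], [15]. Correcting an approximate constraint Jacobian through residuals and adjoints is the basis of [16], [17], where convergence is local and needs regularity of the solution. Our iteration is a variant of Tseng's splitting [18]. It solves a surrogate exactly, as in [19], and uses step sizes of the kind introduced by Chambolle and Pock [20], whose analysis already exhibits a doubly logarithmic initial phase. From MPC theory we use the input parametrization and disturbance margins of [21], the fallback plan of [22], and tightening against solver error [23].

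*Statement of Contributions:* We keep the system class, estimator and feedback law of [1], including stability of the error dynamics, and replace the planner.

1. We prove robust constraint satisfaction when the origin is strictly admissible and a safe initial plan is available. If a strictly feasible plan of bounded norm exists, the scheme finds a safe one using $j$ ROM optimizations, provided its tightening is at most half of that plan's slack and $j$ is not too small. The tightening exceeds the necessary margin by $O(\delta^2/(j-j_0)^2)$ plus a truncation term, where $j>j_0=O(\log\log(1/\delta))$. The constant depends only on the norm bound and the slack. Every uniform bound has an excess of first order.
2. For long enough horizons and a relative cost error of at most $1/4$, we bound the loss in full order cost by terms of second order plus the truncation term. The comparison is with all safe nominal input sequences of finite cost.
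3. We give systems on which the proposed scheme loses $O(\delta^2)$, while tightening the ROM constraints loses $\Omega(\delta)$ however the error bound is computed. The same systems show that additional memory is necessary.

*Organization:* Section II states the problem and Section III identifies the necessary margin. Section IV derives the error bounds and the main theorem, and Section V treats computation. Section VI compares the result with earlier methods, and Section VII gives the separating example.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean, spectral or $\ell_2$ norm, and $|X|$ for the largest Euclidean norm of a row of $X$. Vector inequalities and the positive part $[\cdot]_+$ are taken entrywise, and $\mathbf 1$ is a vector of ones.

### A. Full Order Model

The controlled system is
$$
x^f_{k+1}=A^fx^f_k+B^fu_k+B^f_ww_k,\qquad y_k=C^fx^f_k+v_k,\qquad z_k=H^fx^f_k,
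$$
with $x^f_k\in\mathbb R^{n^f}$ and $u_k\in\mathbb R^m$. We collect the performance and control constraints as
$$
s_k:=\begin{bmatrix}H_zz_k\\ H_uu_k\end{bmatrix}\le b,\qquad b\in\mathbb R^q. \tag{1}
$$
The constraint sets may be unbounded.

**Assumption 1.** The disturbances $\omega_k=(w_k,v_k)$ lie in a known nonempty compact set $\Omega$.

### B. Reduced Order Model

Given bases $V,W\in\mathbb R^{n^f\times n}$, the Petrov-Galerkin ROM is $\bar x_{k+1}=A\bar x_k+B\bar u_k$, where
$$
A=(W^TV)^{-1}W^TA^fV,\quad B=(W^TV)^{-1}W^TB^f,\quad C=C^fV,\quad H=H^fV.
$$

**Assumption 2.** The pair $(A,B)$ is stabilizable.

### C. Reduced Order Model Predictive Control

*1) Estimator and controller.* As in [1], [4], the FOM is made to follow the simulated ROM by
$$
\hat x_{k+1}=A\hat x_k+Bu_k+L(y_k-C\hat x_k),\qquad u_k=\bar u_k+K(\hat x_k-\bar x_k). \tag{2}
$$
The planner takes over at a time $k_0\ge0$. Before then a startup controller selects $u_k$, and (2) defines $\bar u_k$.

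*2) Cost.* Let $Q$ and $R$ be positive definite. Let $P$ and $K_f$ be the Riccati solution and gain of the linear quadratic regulator (LQR) for the ROM, and let $S=R+B^TPB$. We write
$$
\bar u_k=K_f\bar x_k+S^{-1/2}c_k
$$
and call $c_k$ a *move*. The Riccati equation gives
$$
\|\bar x_k\|_Q^2+\|\bar u_k\|_R^2=\|\bar x_k\|_P^2-\|\bar x_{k+1}\|_P^2+\|c_k\|^2 .
$$
For $c\in\ell_2$ we have $\bar x_k\to0$, and hence
$$
\bar J(c):=\sum_{k\ge0}\big(\|\bar x_k\|_Q^2+\|\bar u_k\|_R^2\big)=\|\bar x_0\|_P^2+\|c\|^2. \tag{3}
$$

*3) Plans.* A *plan* at time $k\ge k_0$ is a vector $p=(p_0,\dots,p_{N-1})\in\mathbb R^{Nm}$. Its *completion* is the sequence $(c_0,\dots,c_{k-1},p_0,\dots,p_{N-1},0,0,\dots)$. After $c_k=p_0$ is applied, the *shifted plan* $(p_1,\dots,p_{N-1},0)$ has the same completion. Whenever we compare sequences, they share $\bar x_0$ and the startup moves.

## III. Robust Constraint Satisfaction

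Let $\epsilon_k=(x^f_k-V\bar x_k,\ \hat x_k-\bar x_k)$, $r_k=(\bar x_k,\bar u_k)$ and $P_\perp=I-V(W^TV)^{-1}W^T$. Substitution yields the error dynamics of [1],
$$
\epsilon_{k+1}=A_\epsilon\epsilon_k+B_\epsilon r_k+G_\epsilon\omega_k,\qquad s_k=Fr_k+E\epsilon_k, \tag{4}
$$
where
$$
A_\epsilon=\begin{bmatrix}A^f&B^fK\\ LC^f&A+BK-LC\end{bmatrix},\qquad
B_\epsilon=\begin{bmatrix}P_\perp A^fV&P_\perp B^f\\0&0\end{bmatrix},
$$
$G_\epsilon=\operatorname{diag}(B^f_w,L)$, $F=\operatorname{diag}(H_zH,H_u)$ and $E=\operatorname{diag}(H_zH^f,H_uK)$.

**Assumption 3.** The matrix $A_\epsilon$ is Schur stable, and $\epsilon_0$ lies in a known nonempty compact set $\mathcal E$.

For $\epsilon_0=0$ and $\omega=0$, linearity defines matrices $\Phi_i,g_i,\Psi_i,h_i$ through
$$
Fr_k=\Phi_k\bar x_0+\sum_{i=0}^kg_ic_{k-i},\qquad E\epsilon_k=\Psi_k\bar x_0+\sum_{i=0}^kh_ic_{k-i}.
$$
All four sequences decay exponentially. The sequence $g$ is the impulse response of the ROM, and $h$ is that of the reduction error. With $E_l$ denoting row $l$ of $E$, define
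$$
\mu_{k,l}:=\max_{\epsilon\in\mathcal E}E_lA_\epsilon^k\epsilon+\sum_{i=0}^{k-1}\max_{\omega\in\Omega}E_lA_\epsilon^iG_\epsilon\omega,
$$
$$
s_k^*(c):=(\Phi_k+\Psi_k)\bar x_0+\sum_{i=0}^k(g_i+h_i)c_{k-i}+\mu_k. \tag{5}
$$
A sequence $c$ is *safe* if $s^*_k(c)\le b$ for all $k\ge k_0$. A plan at time $k$ has *slack* $\rho\ge0$ if its completion satisfies $s_i^*+\rho\mathbf 1\le b$ for all $i\ge k$. A plan is *safe* if it has slack $0$.

**Lemma 1 (Exact Margin).** Under Assumptions 1–3, $s_k\le s_k^*(c)$ along every realization. A fixed sequence $c$ ensures (1) for all $k\ge k_0$, all $\epsilon_0\in\mathcal E$ and all disturbances if and only if it is safe.

*Proof.* By (4), $s_k$ equals (5) with $\mu_k$ replaced by $EA_\epsilon^k\epsilon_0+\sum_{i<k}EA_\epsilon^iG_\epsilon\omega_{k-1-i}$. Each uncertain vector appears in one term, so entry $l$ of this expression attains the maximum value $\mu_{k,l}$. ∎

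Thus $\mu_k$ is the margin that a plan must leave under the control law (2). We measure conservatism by the amount added to it.

## IV. Error Bounds

The added amount has two parts. The first, $\Delta^{(1)}$, accounts for storing finitely many terms of (5). The second, $\Delta^{(2)}$, accounts for optimizing with the ROM.

**Assumption 4.** There are known constants $C_c,\sigma>0$ such that $\|\bar x_0\|\le C_c$, $\|c_k\|\le C_c$ for $k<k_0$, and $\mu_k+\sigma\mathbf 1\le b$ for $k\ge k_0$.

The last condition says that the origin is strictly admissible despite the uncertainty. The simulated ROM need not satisfy the constraints during startup.

### A. Preliminary Computations

*1) Prediction window.* Choose an integer $\ell\ge1$ such that
$$
C_c\Big(\sup_{i\ge\ell}|\Phi_i+\Psi_i|+\sum_{i\ge\ell}|g_i+h_i|\Big)\le\frac\sigma2, \tag{6}
$$
and set
$$
T:=N+\ell,\qquad \kappa^2:=\sum_{i\ge0}|g_i+h_i|^2,\qquad N_*:=\ell\big(\lfloor\kappa^2C_c^2/\sigma^2\rfloor+1\big).
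$$
Part (b) of the next result is a version of the finite horizon property of constrained LQR [24].

**Proposition 1.** Let Assumptions 1–4 hold.

(a) If all moves of $c$ have norm at most $C_c$, $k\ge k_0+\ell$, and $\kappa\|(c_{k-\ell+1},\dots,c_k)\|\le\sigma/2$, then $s_k^*(c)\le b$.

(b) If $N\ge N_*$ and $c$ is safe with $\sum_{k\ge k_0}\|c_k\|^2\le C_c^2/4$, then some safe plan $p$ at time $k_0$ satisfies $\|p\|^2\le\sum_{k\ge k_0}\|c_k\|^2$.

*Proof.* (a) In each entry of (5), the terms with $i<\ell$ contribute at most $\sigma/2$ by the Cauchy-Schwarz inequality. The older moves and $\bar x_0$ contribute at most $\sigma/2$ by (6). Finally, $\mu_k\le b-\sigma\mathbf 1$.

(b) Divide the first $N_*$ moves from time $k_0$ into $N_*/\ell$ blocks of length $\ell$. Some block has norm at most $C_c/(2\sqrt{N_*/\ell})$, and $\kappa$ times this number is at most $\sigma/2$. Set all moves after that block to zero. Up to the end of the block, $s_k^*$ is unchanged. At each later time, the last $\ell$ moves are zero or belong to the block, so (a) applies. ∎

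*2) Truncation.* Choose $\tau\ge T$ and any
$$
\Delta^{(1)}\ge C_c\Big(\sup_{i\ge\tau}|\Psi_i|+\sum_{i\ge\tau}|h_i|\Big)+\sup_{i\ge\tau}\|\mu_i-\mu_\tau\|_\infty. \tag{7}
$$
Bounding the distant past by a norm in this way follows [1]. Let $\tilde s_k$ be (5) with $\Psi_i$ and $h_i$ replaced by $0$, and $\mu_i$ by $\mu_\tau$, for $i\ge\tau$. For a plan $p$ at time $k$, stacking over the window gives
$$
\big(\tilde s_i-b+\Delta^{(1)}\mathbf 1\big)_{i=k}^{k+T-1}=Gp-\beta_k,\qquad G:=\Gamma+D.
$$
Here $\Gamma,D\in\mathbb R^{Tq\times Nm}$ are the block lower triangular Toeplitz matrices of $g$ and $h$, and $\beta_k$ is known at time $k$. We say that $p$ *passes the test* if
$$
Gp\le\beta_k\qquad\text{and}\qquad\max_i\|p_i\|\le C_c. \tag{8}
$$

**Proposition 2.** Let Assumptions 1–4 hold, and let all moves in the completion of $p$ have norm at most $C_c$. If $p$ passes the test, it is safe. If $p$ has slack $\rho$, then $Gp\le\beta_k-(\rho-2\Delta^{(1)})\mathbf 1$.

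*Proof.* By (7), $\|\tilde s_i-s_i^*\|_\infty\le\Delta^{(1)}$. This proves the second claim. It also shows that (8) implies $s^*_i\le b$ for $k\le i<k+T$. For $i\ge k+T$ the last $\ell$ moves vanish, and Proposition 1(a) applies. ∎

### B. Corrected Reduced Order Optimal Control Problem

By (3), we would like to minimize $\|p\|^2$ subject to $Gp\le\beta$ for a given $\beta$. We do so while keeping $D$ out of the optimizer. Fix $\delta>0$ with $\delta\ge\|D\|$. Since $D$ is a section of the convolution operator of $h$, any upper bound on $\|h\|_{\mathcal H_\infty}$ is valid for all horizons.

Start from $p^0=0$, $\lambda^0=0$ and $t_0=\delta$. For $i=0,\dots,j-1$, let
$$
\Lambda^i(p):=\Big[\lambda^i+\frac{t_i}{\delta^2}(\Gamma p+Dp^i-\beta)\Big]_+
$$
and solve
$$
\hat p^i=\arg\min_p\ \frac12\|p\|^2+\frac{t_i}2\|p-p^i\|^2+\langle D^T\lambda^i,p\rangle+\frac{\delta^2}{2t_i}\|\Lambda^i(p)\|^2. \tag{9}
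$$
Then set $\hat\lambda^i=\Lambda^i(\hat p^i)$ and
$$
p^{i+1}=\hat p^i-\frac{D^T(\hat\lambda^i-\lambda^i)}{1+t_i},\qquad
\lambda^{i+1}=\hat\lambda^i+\frac{t_i}{\delta^2}D(\hat p^i-p^i),\qquad
t_{i+1}=\sqrt{t_i^2+t_i}. \tag{10}
$$
The output and its accuracy parameter are
$$
\bar p:=\frac{\sum_{i<j}t_i\hat p^i}{\sum_{i<j}t_i},\qquad \alpha_j:=\frac{\delta^2}{\sum_{i<j}t_i}.
$$
In (9), $\Gamma p$ is the response of the ROM to $p$ from the zero state, and $D$ enters only through constant vectors. Problem (9) is therefore an optimal control problem with $n$ states, horizon $T$, a stagewise cost and soft constraints. Riccati-based solvers such as [25] apply to it.

**Proposition 3.** Every $p$ with $Gp\le\beta$ satisfies
$$
\|\bar p\|^2+\frac1{\alpha_j}\big\|[G\bar p-\beta]_+\big\|^2\le(1+\alpha_j)\|p\|^2. \tag{11}
$$
Let $j_0=\lceil\log_2\log_3(1/\delta)\rceil$ if $\delta<1/3$, and $j_0=0$ otherwise. Then
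$$
\alpha_j\le\delta^{\,2-2^{1-j}}\quad(j\ge1),\qquad\qquad \alpha_j\le\frac{6\delta^2}{(j-j_0)^2}\quad(j>j_0). \tag{12}
$$

*Proof.* Let $\mathcal L(p,\lambda)=\frac12\|p\|^2+\langle\lambda,Gp-\beta\rangle$, and fix $\lambda\ge0$. Consider step $i$, omit the index on $t$, $\hat p$ and $\hat\lambda$, and put $p'=\hat p-D^T(\hat\lambda-\lambda^i)/t$.

Stationarity in (9) reads $\hat p+t(\hat p-p^i)+D^T\lambda^i+\Gamma^T\hat\lambda=0$, which is equivalent to
$$
\hat p+G^T\hat\lambda=t(p^i-p').
$$
Since $\hat\lambda$ is a projection onto the nonnegative orthant,
$$
\Big\langle\lambda^i+\frac t{\delta^2}\big(G\hat p-\beta-D(\hat p-p^i)\big)-\hat\lambda,\ \lambda-\hat\lambda\Big\rangle\le0 .
$$
By (10), this says that $t\langle G\hat p-\beta,\lambda-\hat\lambda\rangle\le\delta^2\langle\lambda^i-\lambda^{i+1},\hat\lambda-\lambda\rangle$. Expanding $\mathcal L$ gives
$$
e_i:=\mathcal L(\hat p,\lambda)-\mathcal L(p,\hat\lambda)
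=\langle G\hat p-\beta,\lambda-\hat\lambda\rangle+\langle\hat p+G^T\hat\lambda,\hat p-p\rangle-\tfrac12\|\hat p-p\|^2 .
$$
Combining these three relations,
$$
\begin{aligned}
2te_i\le{}&2t^2\langle p^i-p',\hat p-p\rangle-t\|\hat p-p\|^2+2\delta^2\langle\lambda^i-\lambda^{i+1},\hat\lambda-\lambda\rangle\\
={}&t^2\|p^i-p\|^2-t^2\|p'-p\|^2-t\|\hat p-p\|^2+\delta^2\|\lambda^i-\lambda\|^2-\delta^2\|\lambda^{i+1}-\lambda\|^2\\
&+\big(t^2\|p'-\hat p\|^2-\delta^2\|\lambda^i-\hat\lambda\|^2\big)+\big(\delta^2\|\lambda^{i+1}-\hat\lambda\|^2-t^2\|p^i-\hat p\|^2\big).
\end{aligned}
$$
Both terms in parentheses are nonpositive because $\|D\|\le\delta$. No bound on $\Gamma$ is needed. Moreover $p^{i+1}=(t^2p'+t\hat p)/(t^2+t)$, so convexity gives
$$
t^2\|p'-p\|^2+t\|\hat p-p\|^2\ge t_{i+1}^2\|p^{i+1}-p\|^2 .
$$
The inequalities now telescope to $2\sum_{i<j}t_ie_i\le\delta^2(\|p\|^2+\|\lambda\|^2)$. Since $\mathcal L(p,\hat\lambda^i)\le\frac12\|p\|^2$ and $\mathcal L(\cdot,\lambda)$ is convex,
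$$
\|\bar p\|^2+2\langle\lambda,G\bar p-\beta\rangle-\|p\|^2\le\alpha_j(\|p\|^2+\|\lambda\|^2).
$$
Taking $\lambda=[G\bar p-\beta]_+/\alpha_j$ proves (11).

From $t_{i+1}\ge\sqrt{t_i}$ we obtain $t_i\ge\delta^{2^{-i}}$. This gives the first bound in (12), as well as $t_{j_0}\ge1/3$. For $t\ge1/3$ we have $t^2+t\ge(t+1/3)^2$. Hence $t_{j_0+i}\ge(i+1)/3$ and $\sum_{i<j}t_i\ge(j-j_0)^2/6$, which gives the second bound. ∎

For example, $\delta=10^{-3}$ gives $\alpha_1=10^{-3}$, $\alpha_2\approx3.1\cdot10^{-5}$ and $\alpha_4\approx1.5\cdot10^{-6}$.

### C. Error Bounds

*1) Defining $\Delta^{(2)}$.* Choose a design slack $\rho>0$ and let
$$
\Delta^{(2)}:=\frac{\alpha_j}2\Big(\frac{C_c^2}\rho+C_c\Big),\qquad
\Delta:=2\Delta^{(1)}+\Delta^{(2)},\qquad
\xi:=\Big(\alpha_j+\frac\Delta\rho\Big)\frac{C_c^2}4. \tag{13}
$$
All three numbers are available offline. The *candidate* at time $k$ is the output $\bar p$ of (9)–(10) for $\beta=\beta_k-\Delta^{(2)}\mathbf 1$.

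**Proposition 4.** Let Assumptions 1–4 hold, with $\alpha_j\le1$ and $\Delta\le\rho/2$. Suppose that the moves before time $k$ have norm at most $C_c$, and that some plan $p^\circ$ at time $k$ has slack $\rho$ and $\|p^\circ\|\le C_c/2$. Then the candidate passes the test, and $\|\bar p\|^2\le\|p\|^2+\xi$ for every safe plan $p$ at time $k$.

*Proof.* Proposition 2 gives $Gp^\circ\le\beta-(\rho/2)\mathbf 1$. Let $p^*$ be the solution of $Gp\le\beta$ of least norm, so that $\|p^*\|\le C_c/2$. Put $e=\|[G\bar p-\beta]_+\|_\infty$ and $\theta=e/(e+\rho/2)$. The point $(1-\theta)\bar p+\theta p^\circ$ satisfies $Gp\le\beta$, and therefore
$$
\|p^*\|^2\le\|\bar p\|^2+\frac{\theta C_c^2}4\le\|\bar p\|^2+\frac{eC_c^2}{2\rho}.
$$
Inserting this in (11) with $p=p^*$ yields
$$
e^2\le\frac{\alpha_jC_c^2}{2\rho}\,e+\frac{\alpha_j^2C_c^2}4 .
$$
It follows that $e\le\Delta^{(2)}$, that is, $G\bar p\le\beta_k$. Inequality (11) also gives $\|\bar p\|^2\le C_c^2/2$, so $\bar p$ passes the test.

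For the last claim we may assume $\|p\|\le C_c/2$, since otherwise $p$ can be replaced by $p^\circ$. The plan $\check p=(1-\Delta/\rho)p+(\Delta/\rho)p^\circ$ has slack $\Delta$, so $G\check p\le\beta$ by Proposition 2. It also satisfies $\|\check p\|^2\le C_c^2/4$ and $\|\check p\|^2\le\|p\|^2+\Delta C_c^2/(4\rho)$. Applying (11) to $\check p$ completes the proof. ∎

*2) ROMPC algorithm.* A safe plan with moves of norm at most $C_c$ may be supplied at time $k_0$, but this is optional. At each $k\ge k_0$:

1. Compute the candidate.
2. Adopt it if it passes the test and the current plan, if there is one, does not have a smaller norm.
3. Apply the first move of the current plan through (2), and shift the plan.

*3) Closed-loop guarantees.* For a positive semidefinite $Q^f$, let
$$
J^f(c):=\sum_{k\ge0}\big(\|x_k^f\|_{Q^f}^2+\|u_k\|_R^2\big),
$$
evaluated with $\epsilon_0=0$ and $\omega=0$. Define the *relative cost error* $\chi$ as the least number such that $|J^f-\bar J|\le\chi\bar J$ for all $\bar x_0$ and all $c\in\ell_2$. If $Q=V^TQ^fV$ and the ROM reproduces the signal $((Q^f)^{1/2}x^f,R^{1/2}u)$ with $\ell_2$ error at most $\delta_J\bar J^{1/2}$, the triangle inequality gives $\chi\le2\delta_J+\delta_J^2$.

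**Theorem 1 (Robust Constraint Satisfaction with Second-Order Tightening).** Let Assumptions 1–4 hold.

(i) Suppose that at time $k_0$ the candidate passes the test, or that a safe plan with moves of norm at most $C_c$ is supplied. Then the algorithm is defined for all $k\ge k_0$, and the FOM satisfies (1) for all $k\ge k_0$ and all admissible disturbances and initial errors. Moreover $\bar x_k\to0$ and $\bar u_k\to0$, and $x^f_k\to0$ if $\omega=0$.

(ii) Suppose that $\alpha_j\le1$, that $\Delta\le\rho/2$, and that some plan at time $k_0$, which need not be known, has slack $\rho$ and norm at most $C_c/2$. Then (i) applies, and the closed-loop sequence $c$ satisfies
$$
\bar J(c)\le\bar J(c')+\xi \tag{14}
$$
for the completion $c'$ of every safe plan at time $k_0$. If $N\ge N_*$, then (14) holds for every safe $c'\in\ell_2$.

(iii) Under the hypotheses of (ii), with $N\ge N_*$ and $\chi\le1/4$, every safe $c'\in\ell_2$ satisfies
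$$
J^f(c)\le J^f(c')+2\xi+4\chi^2\bar J(c).
$$

For $j>j_0$, the quantities in (13) obey $\alpha_j\le6\delta^2/(j-j_0)^2$ and
$$
\Delta\le2\Delta^{(1)}+3\Big(\frac{C_c^2}\rho+C_c\Big)\frac{\delta^2}{(j-j_0)^2}. \tag{15}
$$

*Proof.* (i) Shifting preserves safety and the bound on the moves. By Proposition 2, so does adopting a candidate. By induction, the plan $p^{[k]}$ used at time $k$ is safe. As $s_k^*$ depends only on $\bar x_0$ and $c_0,\dots,c_k$, Lemma 1 gives $s_k\le s_k^*\le b$. This argument holds for each realization, so the startup moves may depend on measurements.

Step 2 ensures that $\|p^{[k+1]}\|^2\le\|p^{[k]}\|^2-\|c_k\|^2$. Hence
$$
\sum_{k\ge k_0}\|c_k\|^2\le\|p^{[k_0]}\|^2. \tag{16}
$$
The convergence claims follow from the stability of $A+BK_f$ and $A_\epsilon$.

(ii) By Proposition 4 the candidate at time $k_0$ passes the test, and $\|p^{[k_0]}\|^2\le\|p\|^2+\xi$ for every safe plan $p$. Together with (3) and (16), this proves (14). Now let $N\ge N_*$ and let $c'\in\ell_2$ be safe. Some safe plan has squared norm at most $\sum_{k\ge k_0}\|c_k'\|^2$. If this sum is at most $C_c^2/4$, Proposition 1(b) provides it. Otherwise the plan in the hypothesis does. Thus (14) holds for $c'$.

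(iii) Put $a=(P^{1/2}\bar x_0,c)$ and $d=(0,c'-c)$. Then $\bar J(c)=\|a\|^2$. In these coordinates $J^f$ is the quadratic form of $I+X$, where $X$ is self-adjoint and $\|X\|\le\chi$. The sequence $(c+c')/2$ is safe, so (14) gives $\langle a,d\rangle\ge-\xi-\|d\|^2/4$. Therefore
$$
\begin{aligned}
J^f(c')-J^f(c)&=2\langle a,d\rangle+\|d\|^2+2\langle Xa,d\rangle+\langle Xd,d\rangle\\
&\ge-2\xi+\tfrac14\|d\|^2-2\chi\|a\|\|d\|\\
&\ge-2\xi-4\chi^2\|a\|^2 .
\end{aligned}
$$

Finally, (15) follows from (12) and (13). ∎

Part (i) does not depend on how accurately (9) is solved. Parts (ii) and (iii) use exact solutions, but only at time $k_0$. At later samples any smaller number of optimizations preserves all three conclusions.

## V. Computing the Bounds and Corrections

### A. Offline Computations

The joint state $(\bar x,\epsilon)$ has system and input matrices
$$
\mathcal A=\begin{bmatrix}A+BK_f&0\\ B_\epsilon\left[\begin{smallmatrix}I\\K_f\end{smallmatrix}\right]&A_\epsilon\end{bmatrix},\qquad
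\mathcal B=\begin{bmatrix}B\\ B_\epsilon\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]\end{bmatrix}S^{-1/2}.
$$
We have $[0\ \ E]\mathcal A^i=[\Psi_i\ \ EA_\epsilon^i]$ and $h_{i+1}=[0\ \ E]\mathcal A^i\mathcal B$. The stored data are thus obtained from $q\tau$ matrix-vector products with $\mathcal A^T$ and linear maximizations over $\mathcal E$ and $\Omega$. The linear programs over ROM trajectories in [1] are not needed.

Constants $M$ and $\gamma\in(0,1)$ with $\|\mathcal A^i\|\le M\gamma^i$ can be found as in [1, Section V]. Suppose that $\|\epsilon\|\le\eta$ on $\mathcal E$ and $\|G_\epsilon\omega\|\le C_\omega$ on $\Omega$. Summing geometric series shows that (7) is met by
$$
\Delta^{(1)}=|E|\,M\gamma^{\tau-1}\Big(C_c+2\eta+\frac{C_c\|\mathcal B\|+C_\omega}{1-\gamma}\Big).
$$

Condition (6) can always be met. If $C_c(\sup_i|\Psi_i|+\sum_i|h_i|)\le\sigma/4$, then $\ell$ can be chosen from the decay of $\Phi$ and $g$ alone, however slowly the error decays. For a less accurate ROM, the window may have to cover the settling time of the error.

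### B. Online Computations

**Proposition 5.** Apart from the $j$ problems (9), the algorithm needs $O(jT\log T+\log^2\tau)$ arithmetic operations at each sample and stores $O(\tau)$ numbers. The constants depend only on $n$, $m$ and $q$.

*Proof.* Products with $\Gamma$, $D$ and $D^T$ take $O(T\log T)$ operations by the fast Fourier transform. The same bound covers the parts of $\beta_k$ due to the ROM state, the stored $\Psi_i$ and $\mu_i$, and the lags of $h$ below $T$. The lags from $T$ onward produce one new block of $\beta_k$ per sample, namely
$$
\sum_{a=0}^{\tau-T-1}h_{T+a}\,c_{k-1-a},
$$
where moves at negative times are zero.

We evaluate this sum from time $0$ onward by the partitioning of [14], [15]. The terms $a=0,1$ are computed directly. For $a\in[2^{e+1},2^{e+2})$ with $e\ge0$, divide the moves into blocks of length $2^e$. A block that starts at time $i$ is known at time $i+2^e$, and it first contributes at time $i+1+2^{e+1}$. Its convolution with this part of $h$ takes $O(2^e(e+1))$ operations, which can be spread over the intervening samples. Each $e$ thus costs $O(e+1)$ operations per sample and $O(2^e)$ storage. Summing over $e\le\log_2\tau$ proves the claim. ∎

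## VI. Discussion

### A. Comparison with Uniform Error Bounds

Call $\Delta^u\in\mathbb R^q$ a *uniform bound* if $E\epsilon_k\le\Delta^u$ for all $k\ge k_0$, all admissible uncertainty, and all ROM trajectories with $Fr_i\le b$ for $i\ge0$. The proof of [1, Theorem 1] shows that its vector $(\Delta_z,\Delta_u)$ is such a bound, where our time $0$ is the beginning of the startup interval in [1]. Let $\mu_\infty=\lim_k\mu_k$.

**Proposition 6.** Let Assumptions 1–3 hold, and let $a>0$ satisfy $a\sum_i|g_i|\le\min_lb_l$. Every uniform bound satisfies $\Delta^u\ge\mu_k$ for $k\ge k_0$, and
$$
\|\Delta^u-\mu_\infty\|\ge a\|h\|_{\mathcal H_\infty}.
$$

*Proof.* From $\bar x_0=0$, all moves of norm at most $a$ give $Fr_i\le b$. Fix a row $l$ and a time $k\ge k_0$. Align each move $c_{k-i}$ with row $l$ of $h_i$, denoted $h_{i,l}$, and choose the worst uncertainty. This gives
$$
\Delta^u_l\ge\mu_{k,l}+a\sum_{i\le k}\|h_{i,l}\|.
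$$
Let $k\to\infty$. The result follows because the Frobenius norm of the transfer function of $h$ on the unit circle is at most $\big(\sum_l(\sum_i\|h_{i,l}\|)^2\big)^{1/2}$. ∎

With $\delta=\|h\|_{\mathcal H_\infty}$, the second term in (15) is therefore at most a constant times the *square* of the excess of any uniform bound. Refining the computations in [1], [5] cannot close this gap.

Theorem 1(i) also covers the usual setting of [1], in which the terminal ingredients come from the LQR and $b-\Delta^u>0$. Proposition 6 then supplies $\sigma$. A solution of the optimal control problem of [1] at time $k_0$, continued by the LQR, is a safe plan by Lemma 1. With $C_c$ large enough to cover its moves, it can be supplied to the algorithm. By (16), the nominal closed-loop cost from time $k_0$ is then no larger than the optimal value in [1].

### B. Comparison with Input-Dependent Bounds and Full Order Control

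The bounds in [6], [7] can be much smaller than uniform ones. They nevertheless keep the ROM prediction inside the constraints, even when the error moves the FOM away from the boundary. Section VII shows that this alone causes a first order loss. These methods do use less memory than ours, and [8]–[10] treat nonlinear systems, which we do not.

With disturbances, Theorem 1 compares controllers that share the gains $K$ and $L$. Without uncertainty the comparison is wider. Suppose that $\mathcal E=\{0\}$, that $\Omega=\{0\}$, and that $A+BK$ and $A-LC$ are Schur stable. Take any square-summable FOM trajectory with the given startup that satisfies (1) from time $k_0$. Run the estimator on it and set $\bar u_k=u_k-K(\hat x_k-\bar x_k)$, so that
$$
\bar x_{k+1}=(A+BK)\bar x_k+B(u_k-K\hat x_k).
$$
Then $\hat x$, $\bar x$ and $\bar u$ are square summable, and the trajectory is generated by a safe $c'\in\ell_2$. In this case Theorem 1(iii) compares ROMPC with every admissible controller that produces a square-summable trajectory, including exponentially stabilizing full order MPC.

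## VII. Example

We use a system for which the comparison can be made exactly. Fix an integer $\Theta\ge1$ and a number $\nu\in(0,1/4]$, and let $X_0=9\cdot4^\Theta$. The dynamics are
$$
x_{1,k+1}=\tfrac12x_{1,k}+u_{1,k},\qquad x_{2,k+1}=u_{1,k},\qquad y_k=(x_{1,k},x_{2,k}),
$$
$$
z_{1,k}=x_{1,k},\qquad z_{2,k}=x_{2,k}+\nu u_{2,k-1-\Theta}.
$$
A shift register realizes the delay, so $n^f=\Theta+3$. The constraints are $|z_1|\le2X_0$, $|z_2|\le1$ and $\|u\|_\infty\le2$. The stage cost is $x_1^2+x_2^2+\|u\|^2$, and there is no uncertainty.

Initially $x_1=-X_0$ and all other states vanish. The startup lasts $k_0=\Theta$ samples and applies $u_k=(0,\pi_k)$, where $\pi\in\mathbb R^\Theta$ and $\|\pi\|_\infty=1$. The ROM keeps $(x_1,x_2)$, and $K=L=0$. Assumptions 1–4 of [1] hold. Let $J^*(\pi)$ be the infimum of the cost over all inputs from time $k_0$ that satisfy the constraints.

A controller has *continuous memory $d$* if its inputs from time $k_0$ are determined by the measurements and by a vector $\varphi(\pi)\in\mathbb R^d$, with $\varphi$ continuous. It may otherwise be nonlinear and time-varying. The scheme of [1] has continuous memory $2n$, and an error bounding system or filter adds its number of states. The antipodal argument below is the standard one for continuous widths [26].

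**Theorem 2 (Separation).** Consider a controller that satisfies the constraints for every $\pi$. Suppose that either

(a) it has continuous memory $d<\Theta$, or

(b) it keeps the ROM prediction $x_2$ of $z_2$ in $[-1,1]$.

Then its cost is at least $J^*(\pi)+3\nu$ for some $\pi$. In contrast, there are constants $C_\Theta,\nu_\Theta>0$ such that, for $\nu\le\nu_\Theta$, the proposed scheme with $j=j_0+1$ and suitable parameters satisfies the constraints and has cost at most $J^*(\pi)+C_\Theta\nu^2$ for every $\pi$.

*Proof.* We first find $\pi$ and an index $i\in\{0,\dots,\Theta-1\}$ such that $\pi_i=-1$ and $|u_{1,k}|\le1$ at time $k=\Theta+i$. In case (b), take $\pi=-\mathbf 1$ and $i=0$. In case (a), the Borsuk-Ulam theorem gives $\pi$ with $\varphi(\pi)=\varphi(-\pi)$. After a change of sign, $\pi_i=-1$ for some $i$. The measurements do not depend on $u_2$, so the controller applies the same inputs after both startups. Hence $|u_{1,k}\pm\nu|\le1$.

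For this $\pi$, increase $u_{1,k}$ by $\nu$ and leave all other inputs unchanged. The new value of $z_{2,k+1}$ equals the old value of $u_{1,k}$, and the input bound still holds. Since $|u_1|\le2$ implies $|x_1|\le X_0$, all constraints remain satisfied.

We may assume that the original cost is finite. Because $k+1\le2\Theta$, the original trajectory obeys $x_{1,k+1+l}\le4-9\cdot2^{-l}$ for $l\ge0$. The change in cost is
$$
\begin{aligned}
2(2\nu u_{1,k}+\nu^2)+\sum_{l\ge0}\big(2\nu\,2^{-l}x_{1,k+1+l}+\nu^24^{-l}\big)
&\le4\nu+2\nu^2+2\nu(8-12)+\tfrac43\nu^2\\
&\le-3\nu .
\end{aligned}
$$
This proves the lower bound.

For the proposed scheme, $\mu=0$, $\sigma=1$ and $\chi=0$. The input $u_2$ does not enter the ROM, so it equals the second entry of the move. Consequently $\Psi=0$, and the only nonzero term of $h$ is $h_{\Theta+1}$, with two entries $\pm\nu$. We can take $\delta=\sqrt2\,\nu$, and $\Delta^{(1)}=0$ for $\tau\ge\max\{T,\Theta+2\}$.

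Consider the plan that applies $u=0$ until the state is so small that the LQR thereafter keeps $|u_1|\le1/4$. It has slack $\rho=1/2$, and its moves do not depend on $\nu$ or $\pi$. Hence $C_c$, $\ell$ and a horizon $N\ge N_*$ that accommodates this plan can be chosen as functions of $\Theta$ alone.

By (12), $\alpha_j\le12\nu^2$. Theorem 1(ii) therefore applies for small $\nu$, with $\xi\le C_\Theta\nu^2$. Every admissible input of finite cost corresponds to a safe $c'\in\ell_2$, and $J^f=\bar J$. The upper bound follows from (14). ∎

The proposed scheme has continuous memory $\Theta$ in this example, so the threshold in (a) is exact.

## VIII. Conclusion

For strictly feasible linear problems with stable error dynamics, the part of the ROMPC tightening caused by model reduction can be lowered from first to second order, up to an exponentially small truncation term. Under the horizon and accuracy conditions of Theorem 1, the same holds for the loss in closed-loop cost. The optimizer still uses only the ROM dynamics. The additional resources are a few more optimizations and a stored error response, and Theorem 2 shows that additional memory cannot be avoided in general.

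*Future Work:* The results are analytical, and the scheme remains to be tested on large discretized models. We do not know whether $O(\log\log(1/\delta))$ optimizations are necessary for a second order bound. It would also be useful to choose $K$ and $L$ so as to reduce the remaining margin $\mu_k$.
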